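# The Query Complexity of the Greedy Ratio in Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Iyer and Bilmes (2014) analyze accelerated greedy methods through the *greedy ratio*, the harmonic mean of the factors by which the selected gains fall short of the best available gains. We study how fast any method with a guaranteed greedy ratio $\alpha$ can be. The input is a value oracle for a monotone submodular function on $n$ elements, and the output is a sequence of length $\ell\le n/2$.

For $1\le\alpha\le\ell$, the deterministic and zero-error query complexity is $\Theta(n\ell/\alpha^2)$. Randomized algorithms that may err need $\Omega(n\ell/(\alpha^4\log^{13}n))$ queries, provided $\alpha\le c\ell/\log^3 n$ for an absolute constant $c$. If every step must be within a factor $\alpha\le n/\log n$ of the best, the complexity is $\Theta(n\ell/\alpha)$, with or without randomization.

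Thus a constant greedy ratio costs nearly as much as naive greedy in the worst case, although the approximation factor it certifies is attainable with $O(n)$ queries. The hard functions have geometrically decaying gains.

## 1 Introduction

A common way to accelerate the greedy algorithm is to let it make slightly worse choices. This paper determines how much that freedom can save.

Let $f:2^V\to\mathbb R$ be normalized, monotone and submodular. Write $n=|V|$ and $f(T|S)=f(S\cup T)-f(S)$. For the problem

$$\max_{S\subseteq V,\ |S|\le\ell}f(S),\tag{1}$$

the greedy algorithm achieves the factor $1-1/e$ with $O(n\ell)$ evaluations (Nemhauser et al., 1978).

Wei et al. (2014) accelerate it through relaxed lazy evaluation (APPROXGREED) and stages of surrogate functions (MULTGREED). They measure the resulting loss by a single quantity. For distinct elements $s_1,\dots,s_\ell$ with prefixes $S_i=\{s_1,\dots,s_i\}$, the *individual ratios* are

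$$\alpha_i=\frac{\max_{u\in V}f(u|S_{i-1})}{f(s_i|S_{i-1})},$$

with $0/0=1$. The *greedy ratio* is their harmonic mean. Wei et al. show that greedy ratio $\alpha$ gives a $(1-e^{-1/\alpha})$-approximation for Problem (1).

This is a permissive requirement. A sequence can have greedy ratio 100 even if 99% of its steps gain nothing. We therefore ask: can a constant greedy ratio be guaranteed with far fewer than $n\ell$ evaluations?

**Related Work:** Lazy evaluation is due to Minoux (1978). Approximate greedy steps are analyzed by Goundan and Schulz (2007) and underlie the threshold algorithm of Badanidiyuru and Vondrák (2014). For Problem (1) itself, the factor $1-1/e-\epsilon$ is attainable in expectation with $O(n\log(1/\epsilon))$ queries (Mirzasoleiman et al., 2015) and deterministically with $O(n/\epsilon)$ queries (Li et al., 2022).

The only earlier lower bounds we know for the greedy ratio are inherited from Problem (1). Constant-factor approximation needs $\Omega(n/\ell)$ queries (Kuhnle, 2021; Li et al., 2022), which Peng and Rubinstein (2025) raise to $\tilde\Omega(n)$ for $\ell=o(n)$. Jiang et al. (2026) prove a deterministic $\Omega(n^{4/3})$ bound for the exact factor $1-1/e$, which covers $\alpha=1$. For fixed $\alpha>1$, the linear-query algorithms above rule out any superlinear bound by this route.

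**Our Contributions:** For $\ell\le n/2$ we prove the following bounds, allowing exact queries to sets of any size.

| Requirement | Algorithms | Range | Queries |
|---|---|---|---|
| Greedy ratio $\le\alpha$ | deterministic or zero-error | $\alpha\le\ell$ | $\Theta(n\ell/\alpha^2)$ |
| Greedy ratio $\le\alpha$ | success probability $1/2$ | $\alpha\le c\ell/\log^3n$ | $\Omega(n\ell/(\alpha^4\log^{13}n))$ |
| All $\alpha_i\le\alpha$ | any of these | $\alpha\le n/\log n$ | $\Theta(n\ell/\alpha)$ |

For constant $\alpha$ and $\ell=\Theta(n)$, all three are quadratic up to logarithmic factors.

**Outline:** Section 2 gives the algorithms and Section 3 states the main theorems. Section 4 constructs the hard functions, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Block Algorithms

Throughout, $1\le\ell\le n/2$ and $\alpha\ge1$. An algorithm accesses $f$ only through value queries, and may make all its queries before choosing any output element. Its guarantee must hold for every normalized monotone submodular $f$. A *zero-error* algorithm may use randomness but never returns a sequence that violates its guarantee.

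The *score* of a sequence is $\sum_i1/\alpha_i$. Greedy ratio at most $\alpha$ is the same as score at least $\ell/\alpha$.

**Selecting whole blocks:** Both upper bounds evaluate elements in blocks, a device used by Kuhnle (2021).

> **Algorithm 1** BLOCKGREED
>
> Set $J=\lceil\ell/\alpha\rceil$, $b=\lfloor\ell/J\rfloor$ and $S=\emptyset$.
>
> Repeat $J$ times: split $V\setminus S$ into at most $\lceil n/b\rceil$ blocks of size at most $b$, and append to $S$, in any order, a block $T$ maximizing $f(S\cup T)$.
>
> Pad the sequence arbitrarily to length $\ell$.

**Lemma 1.** *For $\alpha\le\ell$, BLOCKGREED has greedy ratio at most $\alpha$ and makes at most $16n\ell/\alpha^2$ queries.*

**Selecting within a block:** To control every step, we instead extract one good element from the best block by bisection.

**Lemma 2.** *A sequence with all $\alpha_i\le\alpha$ can be found deterministically with $O(\ell(n/\alpha+\log\alpha))$ queries.*

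## 3 Analysis

Our first result is that BLOCKGREED is optimal, although it uses neither lazy evaluation nor surrogates.

**Theorem 1.** *For $\alpha\le\ell$, the deterministic and zero-error query complexities of achieving greedy ratio at most $\alpha$ are both $\Theta(n\ell/\alpha^2)$.*

With a budget of $\Theta(n)$ deterministic queries, the best guaranteed greedy ratio is therefore $\Theta(\sqrt\ell)$. This certifies an approximation factor of only $\Theta(1/\sqrt\ell)$, whereas Li et al. (2022) achieve $1-1/e-\epsilon$ with linearly many queries.

Theorem 1 holds because it is expensive to be certain that no much better element was missed. Our second result shows that finding a good sequence remains expensive when certainty is not required.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for $\alpha\le c\ell/\log^3n$. If a randomized algorithm makes at most $q$ queries and achieves greedy ratio at most $\alpha$ with probability at least $1/2$, then*

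$$q=\Omega\!\left(\frac{n\ell}{\alpha^4\log^{13}n}\right).$$

For $\ell=\lfloor n/2\rfloor$, even greedy ratio $n^{o(1)}$ needs $n^{2-o(1)}$ queries. Both theorems cover MULTGREED with any number of stages and any surrogates built from value queries.

Finally, controlling each step costs a factor $\alpha$ more than Theorem 1, and here randomization does not help.

**Theorem 3.** *Let $n$ be sufficiently large and $\alpha\le n/\log n$. Finding a sequence with all $\alpha_i\le\alpha$ takes $\Theta(n\ell/\alpha)$ queries, both deterministically and with success probability $1/2$.*

APPROXGREED with parameter $\beta$ guarantees $\alpha_i\le1/\beta$. For every fixed $\beta>0$, it and every other algorithm with that guarantee need $\Omega(n\ell)$ queries in the worst case.

## 4 Hard Functions

It is convenient to construct the value that remains to be collected. For distinct $x,y\notin S$, write

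$$D_xr(S)=r(S)-r(S+x),$$
$$D_{xy}r(S)=r(S)-r(S+x)-r(S+y)+r(S+x+y).$$

Call $r$ *admissible* if both quantities are always nonnegative. Then $f=r(\emptyset)-r$ is normalized, monotone and submodular, and $f(x|S)=D_xr(S)$. We use the product rules

$$
\begin{aligned}
D_x(FG)(S)&=D_xF(S)\,G(S)+F(S+x)\,D_xG(S),\\
D_{xy}(FG)(S)&=D_{xy}F(S)\,G(S)+D_xF(S+y)\,D_yG(S)\\
&\quad+D_yF(S+x)\,D_xG(S)+F(S+x+y)\,D_{xy}G(S).
\end{aligned}\tag{2}
$$

In particular, a product of nonnegative admissible functions is admissible.

**Perturbed exponentials:** For Theorem 1, we answer all queries according to $f_0(S)=1-4^{-|S|/M}$. Once the output is known, we plant a valuable element in each window of $M$ steps. Its effect on the queries is cancelled by small changes to the weights of all unselected elements, using the next lemma.

**Lemma 3.** *Let $U\subseteq V$, let $\mathcal Q$ be a family of $q$ sets, and let $\gamma>0$. For all but at most $q/\gamma$ elements $a\in U$, there is $u\in[-\gamma,\gamma]^U$ such that*

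$$\sum_{x\in Q\cap U}u_x=\mathbf 1[a\in Q]\qquad\text{for all }Q\in\mathcal Q.$$

Smaller sets have larger gains and tolerate larger corrections. Exploiting this avoids a logarithmic loss and gives the following tradeoff.

**Lemma 4.** *There is an absolute constant $C\ge1$ with the following property. For every integer $M\ge2$, every family $\mathcal Q$ of $q$ sets and every sequence of length $\ell$, some normalized monotone submodular $f$ agrees with $f_0$ on $\mathcal Q$ and gives the sequence score at most*

$$C\left(\frac\ell M+\frac{Mq}n\right).$$

Jiang et al. (2026) also start from an exponential and fit a function to the finished transcript. Dimension arguments for submodular query bounds appear in Graur et al. (2020). The proof of Lemma 3 is a standard comparison of trace and rank; see Alon (2009) for related arguments.

**Hashed marks:** For Theorem 2, the function must be fixed before the output is known. Valuable elements must therefore be available at essentially every prefix, and testing large groups must not help much in collecting them. We let a random hash of the prefix determine which elements are valuable. The hash moves slowly when one element is added, but unpredictably when many unfamiliar elements are added.

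Below, $\|\cdot\|$ is the maximum norm. Set

$$d=\lceil5\log_2n\rceil,\qquad h=d^2,\qquad M=\lceil600\alpha d^3\rceil,\qquad\lambda=5M,$$
$$\Gamma=\lceil\lambda\ln(2d\lambda)\rceil+2,\qquad L=d\Gamma,\qquad L'=L+\Gamma,\qquad m=100L'^2.$$

Choose $c$ in Theorem 2 so that $M\le\ell$. On $\mathbb R^d$, define

$$Z(z)=\frac{e^{-L/\lambda}}d\sum_{k=1}^d\cosh(z_k/\lambda),\qquad
\varphi(z)=\left(\frac1{1+Z(z)}-\frac1\lambda\right)_+.$$

*Band* $w$ consists of the sets $S$ with $\lfloor|S|/M\rfloor=w$. Independently for each band, draw:

- independent uniform vectors $v_x\in\{-1,1\}^d$ for $x\in V$, giving the hash $v(S)=\sum_{x\in S}v_x$;
- a set $X\subseteq V\times\mathbb Z^d$ of *marks*, containing each pair independently with probability $\mu=4\ln n/(n(2L+1)^d)$.

For $S$ in band $w$, put $t(S)=(w+1)M-|S|$. Using that band's hash and marks, define

$$r(S)=(4M^2)^{-w}\,t(S)^2\Bigg(2h-\sum_{(a,z)\in X:\ a\in S}\varphi(v(S)-z)\Bigg).\tag{3}$$

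Let $\mathcal G$ be the event that, in every band, each point of $\{-n,\dots,n\}^d$ has at most $h$ marks positioned within distance $L'$.

**Lemma 5.** *The event $\mathcal G$ has probability at least $1-1/n$. Whenever it holds, $r$ is admissible and the bracket in (3) lies in $[h,2h]$.*

Say that $S$ *misses a mark* if its band has a mark $(a,z)$ with $a\notin S$ and $\|v(S)-z\|\le L$.

**Lemma 6.** *Consider an algorithm that makes at most $n^2$ queries to $r$, of which $q_w$ lie in band $w$. Fix $i<\ell$ and let $w=\lfloor i/M\rfloor$. The probability that $q_w\le n/(4m)$ and the output prefix $S_i$ misses no mark is at most $2/n$.*

Scattering random cells in a random projection is an idea from locality-sensitive hashing (Andoni and Indyk, 2006). The proof of Lemma 6 follows the pattern of collision arguments for generic groups (Shoup, 1997). Layers of geometrically decreasing scale are used by Chakrabarty et al. (2022) for submodular minimization.

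**Hidden chains:** For Theorem 3, we combine such layers with the hiding of one element by saturation (Kuhnle, 2021). Let $M=\lfloor\alpha\rfloor+2$ and $\delta=1/M$, and put

$$\eta(t)=\begin{cases}M-t,&0\le t\le M-1,\\ \delta^{\,t-M+1},&t\ge M-1.\end{cases}$$

Given distinct $a_1,\dots,a_\ell$, let $A_p=\{a_1,\dots,a_p\}$, and let $p(S)$ be the largest $p\le\ell$ with $A_p\subseteq S$. Define

$$r(S)=\delta^{p(S)}\,\eta(|S|-p(S)).\tag{4}$$

**Lemma 7.** *The function (4) is admissible, and $a_1,\dots,a_\ell$ is the only sequence with all $\alpha_i\le\alpha$.*

## 5 Discussion

Our bounds concern the greedy ratio in the value oracle model. They do not make Problem (1) harder. They also do not cover surrogates that read the internal structure of $f$, such as nearest neighbor graphs.

The rapid decay of gains in our examples is necessary. If the largest gain falls by a factor at most $\Delta$ during a run, halving thresholds as in Badanidiyuru and Vondrák (2014) gives all $\alpha_i\le2$ with $O(n(1+\log\Delta))$ queries. The greedy ratio is expensive because it weights a step with a tiny gain as heavily as the first step. A worst-case analysis of a nearly linear-query method has to depart from this measure.

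For randomized algorithms that may err, we have not determined the dependence on $\alpha$. In the range of Theorem 2, the complexity lies between $\tilde\Omega(n\ell/\alpha^4)$ and $O(n\ell/\alpha^2)$. Whether the logarithmic loss can be removed is also open.

## Appendix

### Proof of Lemma 1

Suppose a phase appends $T$ to $S$. Every remaining element lies in some block, so by monotonicity and submodularity all gains available during the phase are at most $f(T|S)$. The selected gains sum to $f(T|S)$. Hence the phase contributes at least 1 to the score. If $f(T|S)=0$, the same holds by the convention $0/0=1$.

The score is thus at least $J\ge\ell/\alpha$, and the phases use at most $Jb\le\ell$ elements. Since $J\le2\ell/\alpha$ and $b\ge\ell/(2J)\ge\alpha/4$, there are at most $J\cdot2n/b\le16n\ell/\alpha^2$ queries. □

### Proof of Lemma 2

Let $b$ be the largest power of two not exceeding $\alpha$. At each step, split the remaining elements into at most $\lceil n/b\rceil$ blocks of size at most $b$ and find the best block. Its gain is at least that of every single element.

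Repeatedly bisect this block and keep the half with larger gain, until one element remains. By subadditivity, each of the at most $\log_2b$ bisections loses a factor at most 2. □

### Proof of Theorem 1

Lemma 1 gives the upper bound. For the lower bound, take $M=\lceil2C\alpha\rceil$ and consider any terminating run on $f_0$, with $q$ queries. With the same coins, the algorithm behaves identically on the function supplied by Lemma 4. Correctness on that function requires

$$\frac\ell\alpha\le\frac\ell{2\alpha}+\frac{CMq}n,$$

so $q=\Omega(n\ell/\alpha^2)$. □

### Proof of Theorem 2

We may assume $q\le n^2$. Run the algorithm on $f=r(\emptyset)-r$, with $r$ drawn from (3). The value $r(\emptyset)=2hM^2$ is fixed, so queries to $f$ and $r$ are equivalent. On invalid oracles, extend the algorithm arbitrarily within its query budget. Define the score to be $\ell$ when $\mathcal G$ fails. The expected score is then at least $\ell/(2\alpha)$.

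Assume $\mathcal G$. Suppose $S_i$ lies in band $w$, has $t=t(S_i)\ge2$, and misses a mark $(a,z)$. Deleting this mark preserves $\mathcal G$, and so leaves $a$ with a nonnegative gain. Restoring it leaves $r(S_i)$ unchanged and lowers $r(S_i+a)$. Since $\varphi\ge1/4$ within radius $L+1$ (property (a) in the proof of Lemma 5),

$$f(a|S_i)\ge(4M^2)^{-w}\frac{(t-1)^2}4\ge\frac{r(S_i)}{32h}.$$

Consequently,

$$\frac1{\alpha_{i+1}}\le32h\left(1-\frac{r(S_{i+1})}{r(S_i)}\right)\le32h\ln\frac{r(S_i)}{r(S_{i+1})}.$$

Within a band, $r$ varies by a factor at most $2M^2$, and it is nonincreasing along the sequence. These steps therefore contribute at most $32h\ln(2M^2)\le32d^3$ per band. The step with $t=1$ contributes at most 1. The steps start in at most $2\ell/M$ bands, so the total is at most $66d^3\ell/M\le\ell/(8\alpha)$.

Every other step contributes at most 1. At most $4mMq/n$ steps start in bands with $q_w>n/(4m)$. By Lemmas 5 and 6, the remaining steps and the failure of $\mathcal G$ contribute at most $3\ell/n\le\ell/(8\alpha)$ in expectation. Hence

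$$\frac\ell{2\alpha}\le\frac\ell{4\alpha}+\frac{4mMq}n.$$

Finally, $M=O(\alpha\log^3n)$ and $m=O(M^2\log^4n)$, so $mM=O(\alpha^3\log^{13}n)$. □

### Proof of Theorem 3

Lemma 2 gives the upper bound. For the lower bound, a prefix of a valid sequence is valid, so at a constant-factor loss we may assume $\ell\le n/16$. Also $M\le n/16$ for large $n$.

Choose the hidden sequence in (4) uniformly at random. Fix coins for which the algorithm succeeds on at least half of the sequences. Pad its run to exactly $q$ queries, and append its output set as query $q+1$.

We encode the hidden sequence from a successful run. Maintain a known prefix $A_j$, initially empty, and process each query $S$ as follows.

- If $p(S)>j$ and $|S|-p(S)\le M-2$, record $k=p(S)-j$ and the ordered tuple $a_{j+1},\dots,a_{j+k}$. Then increase $j$ by $k$.
- Otherwise, record $k=0$.

In the first case the record determines $p(S)$, and hence the answer. In the second case the answer is $\delta^{p'}\eta(|S|-p')$, where $p'=\min\{p(S),j\}$ is computable from $A_j$. Indeed, either $p'=p(S)$, or $|S|-p(S)\ge M-1$ and both expressions equal $\delta^{|S|-M+1}$. A decoder can therefore replay the run. By Lemma 7 the last query is $A_\ell$, so the recorded values of $k$ sum to $\ell$ and the whole sequence is recovered.

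A recorded $k$-tuple comes from $S\setminus A_j$, which has at most $k+M-2$ elements. There are thus at most $M(M+\ell)^{k-1}$ choices for it. With $x=4/n$ we have $(M+\ell)x\le1/2$, so the number of encodings is at most

$$x^{-\ell}\Bigg(1+\sum_{k=1}^{\ell}M(M+\ell)^{k-1}x^k\Bigg)^{q+1}\le(n/4)^\ell e^{8M(q+1)/n}.$$

There are at least $(7n/8)^\ell$ hidden sequences, and at least half are encoded. Therefore

$$8M(q+1)/n\ge\ell\ln(7/2)-\ln2\ge\ell/2,$$

which gives $q=\Omega(n\ell/\alpha)$. □

### Proof of Lemma 3

Let $B$ be the set of exceptional elements, and let $a\in B$. The vector $(\mathbf 1[a\in Q])_{Q\in\mathcal Q}$ lies outside the image of the cube $[-\gamma,\gamma]^U$, which is compact and convex. A separating hyperplane gives a vector $y^a$ in the span of the indicators $\mathbf 1_{Q\cap U}$ with $y^a_a>\gamma\|y^a\|_1$. Normalize so that $\|y^a\|_1=1$.

The matrix $(y^a_b)_{a,b\in B}$ has rank at most $q$. Its absolute row sums are at most 1, so its eigenvalues have modulus at most 1. Its trace is therefore at most $q$. The trace is also at least $\gamma|B|$. □

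### Proof of Lemma 4

Let $r_0(S)=4^{-|S|/M}$ and $U=V\setminus S_\ell$, so $|U|\ge n/2$. All implicit constants are absolute.

*Cutoffs.* For $0\le w<\lceil\ell/M\rceil$, define

$$E_w(S)=\left(1-\frac{|S\setminus S_{wM}|}{2M}\right)_+^2.$$

Then $0\le D_xE_w\le1/M$ and $0\le D_{xy}E_w\le1/M^2$. If $E_w(S)>0$, then $|S|<(w+2)M$ and $|S\cap U|<2M$. If $E_w(S)=0$, then $E_w$ vanishes on all supersets of $S$.

For integers $j\ge0$, define

$$\chi_j(S)=\begin{cases}\cos^2\!\big(\tfrac\pi2(|S|/M-j)\big),&\big||S|/M-j\big|<1,\\0,&\text{otherwise.}\end{cases}$$

These functions sum to 1, and at most two are positive at any set. They satisfy $|D_x\chi_j|\le2/M$ and $|D_{xy}\chi_j|\le5/M^2$.

*Planted elements.* Let $\mathcal Q_j=\{Q\in\mathcal Q:\chi_j(Q)>0\}$, and set

$$p_w=\sum_{j=0}^{w+2}2^{j-w}|\mathcal Q_j|,\qquad\frac1{g_w}=\frac1M+\frac{2p_w}n.$$

Then $g_w\le M$ and $\sum_wp_w\le8\sum_j|\mathcal Q_j|\le16q$.

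Fix $w$. For each $j\le w+2$, apply Lemma 3 to $\mathcal Q_j$ with $\gamma=2^{w-j}/g_w$. In total at most $g_wp_w<n/2$ elements are exceptional. Hence there are an element $a_w\in U$ and modular functions $u_{w,j}$, with weights supported on $U$ and of absolute value at most $2^{w-j}$, such that

$$u_{w,j}(Q)=g_w\mathbf 1[a_w\in Q]\qquad(Q\in\mathcal Q_j).\tag{5}$$

Define

$$H_w(S)=g_wE_w(S)\mathbf 1[a_w\in S],\qquad K_w(S)=E_w(S)\sum_{j=0}^{w+2}\chi_j(S)u_{w,j}(S).$$

Put $H=\sum_w4^{-w}H_w$ and $K=\sum_w4^{-w}K_w$. For a small absolute constant $\epsilon>0$, let

$$r=r_0+\frac\epsilon M(K-H).$$

*Agreement.* If $Q\in\mathcal Q$ and $E_w(Q)>0$, then $\sum_{j\le w+2}\chi_j(Q)=1$, so (5) gives $K_w(Q)=H_w(Q)$. Thus $r=r_0$ on $\mathcal Q$. Also $H=K=0$ on subsets of $S_\ell$. In particular, $f=1-r$ is normalized.

*Admissibility.* Let $\rho=1-4^{-1/M}$, so $3/(4M)\le\rho\le2/M$. We have

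$$D_xr_0=\rho r_0,\qquad D_{xy}r_0=\rho^2r_0.\tag{6}$$

The function $g_wE_w-H_w=g_wE_w\mathbf 1[a_w\notin S]$ is admissible by (2). Hence $D_xH_w\le1$ and $D_{xy}H_w\le1/M$. Both differences vanish at $S$ unless $w>|S|/M-2$. Summing over these $w$ gives the upper bounds

$$D_xH(S)\le22\,r_0(S),\qquad D_{xy}H(S)\le22\,r_0(S)/M.\tag{7}$$

Next, the term $E_w\chi_ju_{w,j}$ vanishes on all of $S,S+x,S+y,S+x+y$ unless $E_w(S)>0$ and $-2<|S|/M-j<1$. In that case consider the three factors

$$E_w,\qquad\chi_j,\qquad\frac{u_{w,j}}{3M2^{w-j}}.$$

On these four sets, each has absolute value at most 1, first differences $O(1/M)$ and second difference $O(1/M^2)$. By (2), the term has first difference $O(2^{w-j})$ and second difference $O(2^{w-j}/M)$.

At most three values of $j$ matter at $S$. For each of them,

$$\sum_{w\ge j-2}4^{-w}2^{w-j}\le8\cdot4^{-j}\le32\,r_0(S).$$

Therefore

$$|D_xK(S)|=O(r_0(S)),\qquad|D_{xy}K(S)|=O(r_0(S)/M).\tag{8}$$

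By (6)–(8), a sufficiently small absolute $\epsilon$ makes both $r$ and $r_0+\epsilon K/M$ admissible.

*Score.* Let $i<\ell$ and $w=\lfloor i/M\rfloor$. The selected gain is

$$f(s_{i+1}|S_i)=\rho r_0(S_i)\le\frac2M4^{-w}.$$

On the other hand, $H(S_i)=0$ and $E_w(S_i+a_w)\ge1/4$. Since $r_0+\epsilon K/M$ is nonincreasing and all terms of $H$ are nonnegative,

$$f(a_w|S_i)\ge\frac\epsilon MH(S_i+a_w)\ge\frac{\epsilon g_w}{4M}4^{-w}.$$

Thus $1/\alpha_{i+1}\le8/(\epsilon g_w)$. Each window contains at most $M$ steps, so the score is at most

$$\frac8\epsilon\left(\frac\ell M+\frac{2M}n\sum_wp_w\right)\le\frac8\epsilon\left(\frac\ell M+\frac{32Mq}n\right).\qquad\square$$

### Proof of Lemma 5

*Probability.* The expected number of marks in a box of radius $L'$ is

$$4\ln n\left(\frac{2L'+1}{2L+1}\right)^d\le4(1+1/d)^d\ln n\le h/6.$$

By the Chernoff bound, the count exceeds $h$ with probability at most $2^{-h}$. There are at most $n$ bands, and $n(2n+1)^d2^{-d^2}\le1/n$.

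*The profile.* For $\|b\|,\|b'\|\le1$, we claim:

(a) $0\le\varphi\le1$. Moreover $\varphi(z)\ge1/4$ if $\|z\|\le L+1$, and $\varphi(z)=0$ if $\|z\|\ge L'-2$.

(b) First differences of $\varphi$ along $b$ have absolute value at most $1/\lambda$. Second differences along $b,b'$ have absolute value at most $5/\lambda^2$.

(c) $\varphi(z+b)\le e^{1/\lambda}\varphi(z)+2/\lambda^2$.

Put $\psi=1/(1+Z)$. From $|\partial_bZ|\le Z/\lambda$ and $|\partial_b\partial_{b'}Z|\le Z/\lambda^2$, we obtain

$$|\partial_b\psi|\le\psi/\lambda,\qquad|\partial_b\partial_{b'}\psi|\le3/\lambda^2.$$

Thus $\varphi$ is $\lambda^{-1}$-Lipschitz and $\min\{\psi,1/\lambda\}$ is $\lambda^{-2}$-Lipschitz. Since $\varphi=\psi-\min\{\psi,1/\lambda\}$, this proves (b). Property (c) follows from $\psi(z+b)\le e^{1/\lambda}\psi(z)$, $\psi\le\varphi+1/\lambda$ and $e^{1/\lambda}-1\le2/\lambda$.

For (a), we have $Z\le1$ within radius $L$, so $\varphi\ge1/2-2/\lambda\ge1/4$ within radius $L+1$. If $\|z\|\ge L'-2$, then $Z(z)\ge e^{(\|z\|-L)/\lambda}/(2d)\ge\lambda$, so $\varphi(z)=0$.

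*Admissibility.* Assume $\mathcal G$. By (a), the bracket in (3) lies in $[h,2h]$. Fix $S$ in band $w$ and write $t=t(S)$.

If $t=1$, then every $x\notin S$ satisfies

$$0\le r(S+x)\le(4M^2)^{-w-1}\cdot2hM^2\le r(S)/2.$$

This gives both required inequalities.

Now let $t\ge2$. When $t=2$, evaluate $S+x+y$ by the formula for band $w$, which gives zero. Its true value is nonnegative, and can only increase $D_{xy}r(S)$. Drop the common factor $(4M^2)^{-w}$.

The term $2h\,t(\cdot)^2$ has first difference $2h(2t-1)$ and second difference $4h$. By (a), at most $h$ marks affect the sets $S,S+x,S+y,S+x+y$. For one such mark $(a,z)$, put

$$\Phi(T)=\varphi(v(T)-z),\qquad P(T)=\mathbf 1[a\in T]\,t(T)^2\Phi(T).$$

It suffices to prove $D_xP(S)\le2(2t-1)$ and $D_{xy}P(S)\le3$.

If $a\in S$, then (2), (b) and $\lambda=5M$ give

$$D_xP(S)\le(2t-1)+\frac{(t-1)^2}\lambda\le2(2t-1),$$
$$D_{xy}P(S)\le2+\frac{2(2t-3)}\lambda+\frac{5(t-2)^2}{\lambda^2}\le3.$$

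If $a\notin S$, then $D_xP(S)\le0$, and $D_{xy}P(S)=0$ unless $a\in\{x,y\}$. By symmetry take $a=x$. Then (c) gives

$$
\begin{aligned}
D_{xy}P(S)&=(t-2)^2\Phi(S+x+y)-(t-1)^2\Phi(S+x)\\
&\le\big((t-2)^2e^{1/\lambda}-(t-1)^2\big)\Phi(S+x)+\frac{2M^2}{\lambda^2}\le1,
\end{aligned}
$$

because $(t-2)^2\le e^{-2/M}(t-1)^2$. □

### Proof of Lemma 6

Fix the algorithm's coins and the data of all other bands. Let $Q_1,Q_2,\dots$ be its queries in band $w$, followed by $S_i$ as a final set that receives no answer.

*Revealed elements.* Maintain a set $Y$, initially empty. When $Q_k$ arrives, repeat the following while possible: choose the first $j<k$ with

$$0<|(Q_j\triangle Q_k)\setminus Y|\le m,$$

and add $Q_j\triangle Q_k$ to $Y$.

Each repetition decreases the number of distinct sets among $Q_1\setminus Y,\dots,Q_k\setminus Y$. Each arrival increases that number by at most one, and it never falls below one. There are therefore at most $q_w$ repetitions, and $|Y|\le mq_w$.

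After this loop, call an earlier set $Q_j$ *linked* to $Q_k$ if $Q_j\triangle Q_k\subseteq Y$. An unlinked set differs from $Q_k$ in more than $m$ elements outside $Y$. A *collision* occurs at $k$ if some unlinked $Q_j$ has $\|v(Q_j)-v(Q_k)\|\le2L'$.

*Collisions are unlikely.* The answer to $Q_k$ is a function of $Q_k$ and the bits

$$\mathbf 1[(a,v(Q_k)+o)\in X],\qquad a\in Q_k,\quad o\in\mathbb Z^d,\quad\|o\|\le L',$$

indexed by $(a,o)$. We say that $Q_k$ *examines* the corresponding pairs.

Take independent Bernoulli$(\mu)$ coins $\xi(k,a,o)$. In the *real process*, each bit is copied from the earliest previous query that examined the same pair. If there is no such query, the bit is $\xi(k,a,o)$. This samples the marks on demand with the correct distribution.

The *ideal process* uses the same vectors and coins, but copies only from queries linked to $Q_k$. The two processes agree until the first collision, so they have the same collision probability.

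For linked queries, $v(Q_j)-v(Q_k)$ is determined by the vectors indexed by $Y$. The ideal process therefore reads $v_x$ only after placing $x$ in $Y$. Conditional on its history, the vectors outside $Y$ remain independent and uniform.

For an unlinked pair, each coordinate of $v(Q_j)-v(Q_k)$ is thus a known number plus a sum of more than $m$ independent signs. Such a sum takes any given value with probability at most $m^{-1/2}$. The coordinates are independent, so the pair collides with probability at most

$$\left(\frac{4L'+1}{\sqrt m}\right)^d\le2^{-d}\le n^{-5}.$$

There are at most $n^4$ pairs. Hence a collision occurs with probability at most $1/n$.

*Unexamined marks.* In the real process, condition on $v$ and on all examined bits. Suppose that there was no collision and that $q_w\le n/(4m)$. Then $|S_i\cup Y|\le3n/4$.

If $Q_j$ examined a pair $(a,z)$ with $\|z-v(S_i)\|\le L$, then $\|v(Q_j)-v(S_i)\|\le2L'$. So $Q_j$ is linked to $S_i$, and $a\in Q_j\subseteq S_i\cup Y$.

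It follows that all pairs with $a\notin S_i\cup Y$ and $\|z-v(S_i)\|\le L$ are unexamined. There are at least $(n/4)(2L+1)^d$ of them, and each is still independently a mark with probability $\mu$. The probability that none is a mark is at most

$$\exp\!\big(-\mu(n/4)(2L+1)^d\big)=1/n.$$

Adding the collision probability completes the proof. □
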